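# Duality without Properness for Maximizations with Respect to Cones: Stable Points and Almost All Linear Perturbations

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Lagrangian duality with linear operators as multipliers has been developed mainly for two kinds of solutions of a concave vector maximization. Proper maximal points are treated by Borwein and Zhuang [2], Li [16], and Tanino and Sawaragi [20]. Weak maximal points are treated by Corley [4, 5], Dinh and Long [6], and Hernández et al. [12]. A general account is [3]. Between these two kinds lie the strong (Pareto) maximal points, which need not have a multiplier even under Slater's condition. Corley [4] formulates a strong dual SD for them, but his duality theorem [4, Theorem 4] concerns only the weak dual. García-Castaño and Melguizo Padial [9] retain strong maximality by replacing the operator with a set-valued process, provided that the cone without its vertex is open or the graph of the process has a bounded base.

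In this paper Corley's theorem is extended to strong maximal points of concave problems, with linear multipliers and without properness. There are three results.

First, a strong saddlepoint exists at a *stable* point, one at which the gain in each direction of the cone is at most proportional to the violation of the constraint (Theorem 1). If the objective and constraint spaces are both infinite dimensional, a countability condition on the constants is also required. Neither cone needs an interior, and no supporting functional need exist. Part (a) of Corley's theorem is a consequence.

Second, part (b) of his theorem, which says only that primal and dual optimal values are incomparable, is replaced by a converse. For closed cones and continuous functions on a weakly compact set, an optimal value of SD is a primal maximal value whenever it can be attained or exceeded with the constraint ignored (Theorem 4).

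The third and principal result assumes in addition a separable decision space, finite-dimensional objective and constraint spaces, an ordering cone with interior, and a locally Lipschitz objective. For almost every linear perturbation of the objective and constraint, and every right-hand side off the boundary of the consistent ones, *the primal and dual optimal sets are equal* (Theorem 5). No maximal point is excepted, although improper points can persist on an open set of perturbations. The dual here is SD for the problem written with a slack variable. Example 2 shows that this change is necessary, but it can be avoided for finitely many inequalities after a rescaling.

Stability in the scalar case is due to Gale [8] and Geoffrion [10]. Benson and Morin [1] relate properness to stability under perturbation of the inequalities $f(x)\ge f(x_0)$; here these inequalities are kept exact. Huang, Teo, and Yang [13] use a related calmness condition for exact penalization. Converse theorems for duals defined by scalarization appear in [3, 14]. Linear perturbations are used for smooth problems in [11, 19]. The geometric tool below is a theorem of Ewald, Larman, and Rogers [7] and Zalgaller [22].

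## 2. PRELIMINARIES

The notation is that of [4]. The spaces $X,Y,Z$ are real and normed, with zero $\theta$. We fix a pointed convex cone $C\ne\{\theta\}$ in $Y$, a convex cone $D$ in $Z$, and a convex set $A\subset X$. Put $C_0=C\setminus\{\theta\}$. Then $C_0$ is convex and $C_0+C\subset C_0$.

**Definition 1.** The relations $y\le_C y'$, $y<_C y'$, and $y\ll_C y'$ mean that $y'-y$ lies in $C$, in $C_0$, and in the interior $C^o$, respectively. The relation $\le_D$ is defined likewise. For $B\subset Y$, the sets $\max B$ and $\min B$ consist of the elements maximal and minimal for $<_C$, and $\operatorname{wmax}B$ and $\operatorname{wmin}B$ of those for $\ll_C$. Also $\sup B=\max\overline B$ and $\operatorname{wsup}B=\operatorname{wmax}\overline B$.

The dual cones are $C^+$ and $D^+$, and $B^+(Z,Y)$ is the set of bounded operators $s\in B(Z,Y)$ with $s(D)\subset C$. The operator $z\mapsto u(z)a$ is written $u\otimes a$.

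*It is assumed throughout that $f:A\to Y$ is $C$-concave and $g:A\to Z$ is $D$-concave*, that is, concave for $\le_C$ and $\le_D$.

**Definition 2.** The data are *compact* if $C$ and $D$ are closed, $A$ is weakly compact, and $f$ and $g$ are norm continuous.

**Definition 3.** Let $X$ be separable and $W$ finite dimensional. If $\dim X<\infty$, "almost every $U\in B(X,W)$" refers to Lebesgue measure. Otherwise fix functionals $\xi_1,\xi_2,\dots$ of norm at most one that separate the points of the completion of $X$. The phrase then means with probability one for $U=\sum\xi_i\otimes w_i$, where the $w_i$ are any independent random vectors in $W$ having densities and satisfying $\sum\mathbb E\|w_i\|<\infty$.

**Property 1.** Let the data be compact, $A'\subset A$ closed and convex, and $s\in B^+(Z,Y)$. Then $g(A')-D$ and $(f+sg)(A')-C$ are closed, and $\sup(f+sg)(A)=\max(f+sg)(A)$.

*Proof.* The set $\{(x,y):x\in A',\ y\le_C f(x)+sg(x)\}$ is closed and convex, hence weakly closed. Its projection along the weakly compact factor $A'$ is therefore closed. The same applies to $g$. Finally, $\overline B\subset B-C$ implies $\max\overline B=\max B$. ∎

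The following theorem on shadow boundaries will be used [7, 22]; see also [18, Section 2.3].

> Let $G\subset R^N$ be compact and convex with interior, and let $1\le n<N$. For almost every $n$-dimensional subspace $\Sigma$, no supporting hyperplane of $G$ parallel to $\Sigma$ contains a segment of $G$ parallel to $\Sigma$.

It is needed in the following form.

**Property 2.** Let $X$ be separable, $W$ finite dimensional, and $G\subset X\times W$ convex. Put $\pi_U(x,w)=w+Ux$. For almost every $U\in B(X,W)$ and every nonzero $\lambda\in W^*$, the map $\pi_U$ is one-to-one on the set of maximizers of $\lambda\pi_U$ over $G$.

*Proof.* Call $U$ bad if some $\lambda\pi_U$, $\lambda\ne\theta$, has distinct maximizers $k,k'$ with $\pi_Uk=\pi_Uk'$.

First let $X=R^n$. Let $B$ be the Euclidean unit ball of $X\times W$ and put $G_j=\overline{G\cap jB}+B$. If $U$ is bad and $\nu$ is the unit vector in the direction of $\lambda\pi_U$, then $k+\nu$ and $k'+\nu$ maximize $\lambda\pi_U$ over $G_j$ for large $j$. Thus $\ker\pi_U$ is an exceptional subspace for $G_j$ in the theorem just quoted. Since $U\mapsto\ker\pi_U$ is a chart of the Grassmann manifold, the bad $U$ form a null set.

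In general we may take $X$ complete and $G$ closed, since a bad $U$ remains bad for the closure. Let $N_n$ be the set of summable sequences $(w_i)$ for which $U$ is bad with a pair $k=(x,w)$, $k'=(x',w')$ such that $\xi_i(x)\ne\xi_i(x')$ for some $i\le n$. As $x\ne x'$ for every bad pair, each bad sequence lies in some $N_n$. The set $N_n$ is the projection of a Borel subset of a Polish space, so it is universally measurable [15, Theorem 21.10].

Fix $w_i$ for $i>n$ and apply the first case to the image of $G$ under
$$(x,w)\mapsto\Big(\xi_1(x),\dots,\xi_n(x),\ w+\sum_{i>n}\xi_i(x)w_i\Big).$$
It follows that the corresponding section of $N_n$ is null. Fubini's theorem finishes the proof. ∎

## 3. THE PRIMAL, SLACK, AND DUAL PROBLEMS

**Definition 4** (Primal). The primal problem is
$$\text{(P)}\qquad\text{maximize } f(x)\quad\text{subject to } x\in A,\ g(x)\in D.$$
Its feasible set is denoted by $E$. A point $x_0\in E$ is *strong maximal* if $f(x_0)\in\max f(E)$, and *weak maximal* if $f(x_0)\in\operatorname{wmax}f(E)$. *Slater's condition* is that $g(x_1)\in D^o$ for some $x_1\in A$.

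**Definition 5** (Multiplier). Put $L(x,s)=f(x)+sg(x)$. An operator $s_0\in B^+(Z,Y)$ is a *strong multiplier* at $x_0\in E$ if
$$f(x_0)<_C L(x,s_0)\quad\text{for no } x\in A.\tag{1}$$

Taking $x=x_0$ in (1) gives $s_0g(x_0)=\theta$. Hence $L(x_0,s)<_CL(x_0,s_0)$ for no $s\in B^+(Z,Y)$, and $(x_0,s_0)$ is a strong saddlepoint in the sense of [4].

**Definition 6** (Duals). The strong dual SD and the weak dual WD of [4] ask for $\min H$ and $\operatorname{wmin}H_w$, where
$$H=\bigcup_{s\in B^+(Z,Y)}\sup L(A,s),\qquad H_w=\bigcup_{s\in B^+(Z,Y)}\operatorname{wsup}L(A,s).$$

Clearly $H\subset H_w$. Since $f(x)\le_CL(x,s)$ for $x\in E$, we have the weak duality of [4, Theorem 3]: for $x\in E$,
$$y<_Cf(x)\ \text{ for no } y\in H,\qquad y\ll_Cf(x)\ \text{ for no } y\in H_w.\tag{2}$$

**Definition 7** (Slack problem). Let $\hat A=\{(x,z):x\in A,\ z\le_Dg(x),\ \|z\|\le1\}$. The slack problem is
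$$(\hat{\mathrm P})\qquad\text{maximize } f(x)\quad\text{subject to } (x,z)\in\hat A,\ z=\theta.$$

This is a problem of the form P with constraint cone $\{\theta\}$ and feasible set $E\times\{\theta\}$. Its Lagrangian is $f(x)+sz$, every $s\in B(Z,Y)$ is admissible, and its set $H$ is written $\hat H$.

The bound on $z$ serves only to preserve compactness. By concavity, a strong multiplier $s$ for $\hat{\mathrm P}$ at $(x_0,\theta)$ excludes $f(x_0)<_Cf(x)+sz$ for every $z\le_Dg(x)$. It therefore satisfies (1) and $s(D)\cap-C_0=\emptyset$, though perhaps not $s(D)\subset C$. Multipliers that are not required to be nonnegative also occur in [6, 21].

**Definition 8** (Stability). Fix $x_0\in E$. For $c\in C_0$ let $M(c)$ be the least $M\ge0$ such that
$$x\in A,\quad t>0,\quad f(x_0)+tc\le_Cf(x)\quad\Longrightarrow\quad t\le M\operatorname{dist}(g(x),D),$$
with $M(c)=\infty$ if there is none. The point $x_0$ is *stable* if $M(c)<\infty$ for each $c\in C_0$. It is *countably stable* if $C_0$ is a countable union of convex sets on each of which $M$ is bounded.

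A stable point is strong maximal. When $Y=R^1$, both notions reduce to the condition of [8, 10], which is necessary and sufficient for a multiplier.

**Property 3.** Suppose some $l_0\in Y^*$ is positive on $C_0$. Let $x_0\in E$, and suppose that for some $\kappa$
$$\|f(x)-f(x_0)\|\le\kappa\operatorname{dist}(g(x),D)$$
for all $x\in A$ near $x_0$ with $f(x_0)\le_Cf(x)$. Then $x_0$ is countably stable.

*Proof.* Given $x,t,c$ as in Definition 8, put $x_\varepsilon=x_0+\varepsilon(x-x_0)$. Concavity gives $f(x_0)+\varepsilon tc\le_Cf(x_\varepsilon)$ and $\operatorname{dist}(g(x_\varepsilon),D)\le\varepsilon\operatorname{dist}(g(x),D)$. Taking $\varepsilon$ small yields $M(c)\le\kappa\|l_0\|/l_0(c)$. This is bounded on each set $\{c\in C_0:l_0(c)\ge1/n\}$. ∎

## 4. SADDLEPOINT OPTIMALITY CONDITIONS

We begin with stable points. As in surrogate duality [17], the constraint is first replaced by a single inequality $ug(x)\ge0$. The multiplier then has the rank-one form used in [4, 20], but its direction is not obtained from a functional on $Y$.

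**Theorem 1.** *Let $x_0\in E$ be countably stable, or let it be stable with $Y$ or $Z$ finite dimensional. Then there exist $u\in D^+$ and $a\in C$ such that $u\otimes a$ is a strong multiplier at $x_0$.*

*Proof.* Put $y_0=f(x_0)$ and
$$K=\{\lambda(z,y-y_0):\lambda>0,\ x\in A,\ z\le_Dg(x),\ y\le_Cf(x)\}.$$
This is a convex cone containing $(-D)\times(-C)$. For $c\in C$ let $Z_c=\{z:(z,c)\in K\}$, and for $B\subset C$ let $Z_B=\bigcup_{c\in B}Z_c$. Then
$$Z_c+Z_{c'}\subset Z_{c+c'}\subset Z_c\qquad(c,c'\in C).\tag{3}$$
Let $\Pi$ be the cone of all $u\in Z^*$ that are nonpositive on the convex cone $Z_C$. Since $-D\subset Z_C$, we have $\Pi\subset D^+$.

We first find $u\in\Pi$ such that
$$\sup u(Z_c)<0\quad\text{for every } c\in C_0,\tag{4}$$
where the supremum of the empty set is $-\infty$.

By Definition 8, $1\le M(c)\|z\|$ for $c\in C_0$ and $z\in Z_c$. Hence if $B\subset C_0$ is convex and $M$ is bounded on $B$, the convex set $Z_B$ is bounded away from $\theta$. Separation gives $u_B\in Z^*$ with $u_B\le-1$ on $Z_B$; take $u_B=\theta$ if $Z_B$ is empty. By (3), $Z_B+Z_C\subset Z_B$, so $u_B\in\Pi$. Write $u_c$ for $u_{\{c\}}$. There are three cases.

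(i) If $x_0$ is countably stable with sets $B_n$, take $u=\sum2^{-n}(1+\|u_{B_n}\|)^{-1}u_{B_n}$.

(ii) If $\dim Z<\infty$, take $u$ in the relative interior of $\Pi$. For each $c\in C_0$ there is $\varepsilon>0$ with $u-\varepsilon u_c\in\Pi$, so $u\le-\varepsilon$ on $Z_c$.

(iii) If $\dim Y<\infty$, put $F(u)=\{c\in C:\sup u(Z_c)=0\}$ for $u\in\Pi$. By (3), $F(u)$ is a convex cone that contains each element of $C$ lying below one of its own elements. Hence $F(u)=C\cap\operatorname{span}F(u)$. Choose $u$ for which this span has least dimension. If $F(u)$ contained some $c\in C_0$, then $F(u+u_c)$ would be a subset of $F(u)$ omitting $c$, and would have a smaller span. Thus (4) holds.

To find $a$, define the convex sets
$$R=\{y:(z,y)\in K\text{ for some } z\text{ with } u(z)=-1\},$$
$$Q=\{y:(z,-y)\in K\text{ for some } z\text{ with } u(z)=1\},$$
$$U=Q+C_0,\qquad V=R-C_0.$$
Note that $V\subset R-C\subset R$. By (4), $K$ contains no $(z,c)$ with $c\in C_0$ and $u(z)\ge0$. Therefore
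$$U\cap R=\emptyset\quad\text{and}\quad\theta\notin U.\tag{5}$$
Also by (4), for each $c\in C_0$ we have $Nc\notin R$ when $N$ is large.

We claim that $C\not\subset U\cup V$. Suppose otherwise. Then for each $c\in C_0$ we have $Nc\in U$ when $N$ is large. Moreover $\theta\in V$, so there is $p\in R\cap C_0$. Put $b=\tau p$, where $\tau=\sup\{t:tp\in R\}\in[1,\infty)$. Then
$$tb\in R\quad(0\le t<1),\qquad tb\in U\quad(t>1).\tag{6}$$
If $b\in V$, then $b+c\in R$ for some $c\in C_0$. But for large $N$
$$b+c=\frac{N-1}{N}\Big(\frac{N}{N-1}\,b\Big)+\frac1N(Nc)\in U,$$
contrary to (5). If $b\in U$, then $b-2c\in Q$ for some $c\in C_0$, and so $b-c\in U$. For large $N$
$$\frac{N}{N+1}\,b=\frac{N}{N+1}(b-c)+\frac1{N+1}(Nc)\in U,$$
contrary to (5) and (6). The claim follows.

Choose $a\in C\setminus(U\cup V)$, and suppose that $(z,y)\in K$ satisfies $y+u(z)a\in C_0$. After scaling, $u(z)$ is $0$, $1$, or $-1$. The first value contradicts (4), the second gives $a\in U$, and the third gives $a\in V$. No such $(z,y)$ therefore exists. Since $(g(x),f(x)-y_0)\in K$ for every $x\in A$, condition (1) holds for $u\otimes a$. ∎

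The next corollary shows that Theorem 1 covers both the proper case of [20] and the weak case of [4].

**Corollary 1.** *Assume Slater's condition and let $x_0\in E$.*

(a) *If $x_0$ maximizes $lf$ over $E$ for a linear, possibly discontinuous, functional $l$ that is positive on $C_0$, then $x_0$ is countably stable.*

(b) *If $C^o\ne\emptyset$ and $x_0$ is weak maximal, there is $s_0\in B^+(Z,Y)$ with $s_0g(x_0)=\theta$ and $f(x_0)\in\operatorname{wsup}L(A,s_0)$. Consequently $f(x_0)\in\operatorname{wmin}H_w$.*

*Proof.* Let $D$ contain the ball of radius $r$ about $g(x_1)$, and put $h=f(x_0)-f(x_1)$. Suppose $f(x_0)+tc\le_Cf(x)$ and $\delta>\operatorname{dist}(g(x),D)$. Then $x'=(rx+\delta x_1)/(r+\delta)$ is feasible and
$$rtc-\delta h\le_C(r+\delta)\,(f(x')-f(x_0)).\tag{7}$$
In (a), it follows that $M\le n/r$ on $\{c\in C_0:l(nc-h)>0\}$. These convex sets cover $C_0$.

In (b), maximize the objective $y$ over $\{(x,y):x\in A,\ y\le_Cf(x)\}$, subject to $g(x)\in D$ and with respect to the cone $C^o\cup\{\theta\}$. By (7), the point $(x_0,f(x_0))$ has $M\le n/r$ on $\{c\in C^o:nc-h\in C^o\}$, and these convex sets cover $C^o$. Theorem 1 supplies $s_0$ with $s_0g(x_0)=\theta$ such that $L(A,s_0)$ misses the open set $f(x_0)+C^o$. Its closure then misses this set as well. Now apply (2). ∎

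We turn to perturbations. For $S\in B(X,Z)$, $T\in B(X,Y)$, and $b\in Z$, let $\mathrm P(S,T,b)$ be the problem with objective $f+T$ and constraint function $g+S-b$. It is feasible exactly when $b$ lies in the convex set
$$\Delta_S=(g+S)(A)-D.$$
Slater's condition for $\mathrm P(S,T,b)$ implies $b\in\Delta_S^o$.

**Theorem 2.** *Let $X$ be separable, let $Y$ and $Z$ be finite dimensional, and let $C^o\ne\emptyset$.*

(a) *Suppose $C$ is closed and $f$ is locally Lipschitz on $A$. For almost every $(S,T)$ the following holds for all $b\in\Delta_S^o$. Every weak maximal point $x_0$ of $\mathrm P(S,T,b)$ is strong maximal, and the slack problem has a strong multiplier of rank at most two at $(x_0,\theta)$.*

(b) *Suppose $D=R^m_+$, Slater's condition holds, and no component $g_j$ is affine and nonconstant on a segment in $A$. For almost every $T$, every weak maximal point of $\mathrm P(\theta,T,\theta)$ has a strong multiplier in $B^+(Z,Y)$.*

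*Proof.* (a) Apply Property 2 with $W=Z\times Y$ to
$$G=\{(x,z,y):x\in A,\ z\le_Dg(x),\ y\le_Cf(x)\}.$$
Fix a pair $(S,T)$ with that property and any $b\in\Delta_S^o$. The set $G$ of the perturbed problem is the image of the original one under $(x,z,y)\mapsto(x,z+Sx-b,y+Tx)$. From now on let $f$, $g$, and $G$ refer to the perturbed problem. Then $\pi(x,z,y)=(z,y)$ is one-to-one on the set of maximizers over $G$ of any nonzero linear functional of $(z,y)$. Also $\theta$ is interior to $g(A)-D$.

Let $x_0$ be weak maximal and put $y_0=f(x_0)$. The convex sets $\pi G$ and $\{\theta\}\times(y_0+C^o)$ are disjoint. Separating them gives $u\in D^+$ and $l\in C^+$, not both zero, with
$$u(z)+l(y)\le l(y_0)\quad\text{on } G.\tag{8}$$
If $l=\theta$, then $u\le0$ on a neighborhood of $\theta$, which is impossible. So we may choose $e\in C^o$ with $l(e)=1$. Put $s_1=u\otimes e$.

Let $G_0$ be the convex subset of $G$ on which (8) is an equality. It contains $k_0=(x_0,\theta,y_0)$. Every element of $\operatorname{span}(G_0-k_0)$ is a multiple of a difference of two points of $G_0$. Hence $\pi$ is one-to-one on this span, which is therefore finite dimensional. It follows that for some $\kappa$
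$$\|x-x_0\|\le\kappa(\|z\|+\|y-y_0\|)\quad\text{on } G_0.\tag{9}$$

Now suppose that $(x,z)\in\hat A$ and
$$y_0\le_Cf(x)+s_1z.\tag{10}$$
Then $(x,z,y_0-s_1z)$ belongs to $G$. It belongs to $G_0$ because $ls_1=u$. By (9),
$$\|x-x_0\|\le\kappa(1+\|s_1\|)\|z\|.\tag{11}$$
The case $z=\theta$ shows that $x_0$ is strong maximal.

Since $f$ is Lipschitz near $x_0$, (11) also gives a constant $\kappa'$ such that
$$\|f(x)+s_1z-y_0\|\le\kappa'\|z\|$$
for all $(x,z)\in\hat A$ near $(x_0,\theta)$ that satisfy (10). A closed pointed cone in finite dimensions has a strictly positive functional. By Property 3, the point $(x_0,\theta)$ is thus countably stable for the slack problem *with objective $f(x)+s_1z$*. Theorem 1 gives a strong multiplier $s_2$ of rank at most one for that problem. Then $s_1+s_2$ is a strong multiplier for the slack problem with objective $f(x)$.

(b) For $J\subset\{1,\dots,m\}$ let
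$$G_J=\{(x,y):x\in A,\ g_j(x)\ge0\ (j\in J),\ y\le_Cf(x)\}.$$
Take $T$ for which the conclusion of Property 2 holds for all $2^m$ of these sets, and write $f$ and $G_J$ for the perturbed objects. Given a weak maximal point $x_0$, define $u$, $l$, and $s_1$ as in (a), and let $J=\{j:u_j>0\}$. By (8), $g_j(x_0)=0$ for $j\in J$, and $l(y)\le l(y_0)$ on $G_J$.

Suppose $y_0\le_CL(x,s_1)$. Then $x$ and $x_0$ both maximize the concave function $lf+ug$, which is thus constant on the segment joining them. Each $g_j$ with $j\in J$ is then affine on the segment, hence zero on it. So $s_1g(x)=\theta$ and $y_0\le_Cf(x)$. The points $(x,y_0)$ and $(x_0,y_0)$ both maximize $l(y)$ over $G_J$, so $x=x_0$ by the choice of $T$. Hence $s_1$ satisfies (1). ∎

Any finite system of concave inequalities can be made to satisfy the last hypothesis of (b). Replacing $g_j$ by $1-e^{-g_j}$ does this and changes neither $E$ nor Slater's condition.

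## 5. DUALITY RELATIONSHIPS

The converse theorem depends on a large supply of dual values. No constraint qualification or interior point is needed to obtain them.

**Theorem 3.** *If the data are compact, every $y\in f(A)-C$ with $y\notin f(E)-C$ belongs to $H$.*

*Proof.* The set $A_y=\{x\in A:y\le_Cf(x)\}$ is nonempty, closed, and convex, and it misses $E$. By Property 1, $g(A_y)-D$ is a closed convex set not containing $\theta$. Separation gives $u\in D^+$ with $ug\le-1$ on $A_y$. Define
$$q(x)=\frac{f(x)-y}{|ug(x)|}\in C\qquad(x\in A_y).$$
For $a\in C$ the set
$$\{x\in A_y:a\le_Cq(x)\}=\{x\in A_y:y\le_CL(x,u\otimes a)\}$$
is closed and convex, hence weakly compact, and it shrinks as $a$ increases. Every chain in $q(A_y)$ therefore has an upper bound in $q(A_y)$. By Zorn's lemma there is a maximal element $a=q(x_1)$. With $s=u\otimes a$ we have $L(x_1,s)=y$.

Suppose $x\in A$ and $y\le_CL(x,s)$. The same inequality holds along the segment from $x_1$ to $x$. Any point of this segment with $ug\le0$ then lies in $A_y$, and so has $ug\le-1$. By continuity, $ug\le-1$ on the whole segment. Thus $x\in A_y$ and $a\le_Cq(x)$. Maximality gives $q(x)=a$, that is, $L(x,s)=y$. Hence $y\in\max L(A,s)$, and Property 1 shows that $y\in H$. ∎

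**Theorem 4.** *Let the data be compact.*

(a) *If $x_0\in E$ has a strong multiplier, in particular if it satisfies the hypothesis of Theorem 1, then $f(x_0)\in\min H$.*

(b) *Let $y_0\in f(A)-C$. If $y_0\in\min H$, then $y_0=f(x_0)$ for a strong maximal point $x_0$. If $C^o\ne\emptyset$ and $y_0\in\operatorname{wmin}H_w$, then $y_0\le_Cf(x_0)$ for a weak maximal point $x_0$.*

(c) *If $D=\{\theta\}$, the assumption $y_0\in f(A)-C$ may be omitted from* (b).

*Proof.* (a) By (1) and Property 1, $f(x_0)\in H$. It is minimal by (2).

(b) Suppose $y_0\notin f(E)-C$. This set is closed by Property 1, so for $c\in C_0$ and small $\varepsilon>0$ it also omits $y_0-\varepsilon c$. By Theorem 3, $y_0-\varepsilon c\in H\subset H_w$. This contradicts $y_0\in\min H$. With $c\in C^o$ it contradicts $y_0\in\operatorname{wmin}H_w$.

In either case, then, $y_0\le_Cf(x_0)$ for some $x_0\in E$. In the strong case, (2) shows that $y_0=f(x_0)$ and that $x_0$ is strong maximal. In the weak case, $f(x_0)\ll_Cf(x)$ for a feasible $x$ would give $y_0\ll_Cf(x)$, contrary to (2).

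(c) By Property 1, $y_0\in L(A,s_0)-C$ for some $s_0$. Now $g$ is affine and $B^+(Z,Y)=B(Z,Y)$. Replacing $f$ by $f+s_0g$ therefore preserves the hypotheses and leaves $f|_E$, $H$, and $H_w$ unchanged. Apply (b). ∎

Compactness enters (a) only through the closure in the definition of $\sup$. It is unnecessary there if the dual is formed with $\max$, as in [20].

The principal result now follows. In its statement, $f$, $E$, $H$, and $\hat H$ refer to the perturbed problem.

**Theorem 5.** *Let the data be compact, let $X$ be separable, let $Y$ and $Z$ be finite dimensional, and let $C^o\ne\emptyset$.*

(a) *Suppose the objective is locally Lipschitz. For almost every $(S,T)$ and every $b$ not on the boundary of $\Delta_S$, problem $\mathrm P(S,T,b)$ satisfies*
$$\min\hat H=\max f(E)=\operatorname{wmax}f(E).\tag{12}$$

(b) *Under the hypotheses of Theorem 2(b), for almost every $T$, problem $\mathrm P(\theta,T,\theta)$ satisfies*
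$$(\min H)\cap(f(A)-C)=\max f(E)=\operatorname{wmax}f(E).$$

*Proof.* (a) The slack problem has compact data and constraint cone $\{\theta\}$. Parts (b) and (c) of Theorem 4 give
$$\min\hat H\subset\max f(E)\subset\operatorname{wmax}f(E).$$
If $b\notin\Delta_S$, all three sets are empty. If $b\in\Delta_S^o$, Theorems 2(a) and 4(a) give $\operatorname{wmax}f(E)\subset\min\hat H$.

(b) Combine Theorem 2(b) with parts (a) and (b) of Theorem 4. ∎

The boundary of the convex set $\Delta_S$ is a null set. Under the hypotheses of (a), therefore, (12) holds for almost every $(S,T)$ and then almost every $b$, with no constraint qualification assumed.

## EXAMPLES

Example 1 shows that Theorem 1 reaches points inaccessible to continuous scalarization. The others account for the restrictions in the theorems. All cones are the usual nonnegative ones.

**Example 1.** Let $X=\ell^1$, $Y=\ell^2$, $Z=R^1$, and $A=\{x:|x_i|\le2^{-i}\}$. Put $f(x)=(x_i/i)_{i\ge1}$ and $g(x)=-\sum x_i$. If $\theta\le_Cf(x)$, then $\|f(x)\|\le\operatorname{dist}(g(x),D)$. So $\theta$ is countably stable, and $f(\theta)\in\min H$ by Theorem 4(a).

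Here $C^o=\emptyset$. If $l\in\ell^2$ and $lf\le0$ on $E$, then testing small multiples of $\pm(e_i-e_j)$ shows that $l_i/i$ is constant. Hence $l=\theta$, and no nonzero continuous functional supports $f(E)$ at $f(\theta)$.

**Example 2.** Let $\psi$ be an even convex function, positive away from $0$, with $\psi(t)=o(t)$ as $t\to0$. On $A=[-1,1]^2$ put
$$f(a_1,a_2)=(a_1-\psi(a_2),\ a_2-a_1),\qquad g(a_1,a_2)=-a_1.$$
Slater's condition holds and $\theta$ is strong maximal. For $s=(\sigma_1,\sigma_2)$ with $\sigma_1,\sigma_2\ge0$,
$$L(a,s)=\big((1-\sigma_1)a_1-\psi(a_2),\ a_2-(1+\sigma_2)a_1\big).$$
If $\sigma_1=1$, this lies in $C_0$ for $a_2=0$ and $a_1<0$. Otherwise it lies in $C_0$ for small $a_2>0$ and $a_1=\psi(a_2)/(1-\sigma_1)$. Thus there is no strong multiplier, and $f(\theta)\notin H$.

When $\theta\le_Cf(a)$, each component of $f(a)$ is at most $\psi^{-1}(\operatorname{dist}(g(a),D))$. So the linear bound in Definition 8 cannot be replaced by any increasing concave modulus with infinite slope at zero.

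Now take $\psi(t)=t^2$ and any sufficiently small $(S,T,b)$. There are affine coordinates $(\xi,\eta)$, with origin interior to $A$, in which the perturbed constraint function is $-\xi$. In these coordinates the perturbed objective is, up to a constant,
$$(\alpha\xi-\eta^2,\ \beta\eta-\gamma\xi),\qquad\alpha,\beta,\gamma>0.$$
The same argument shows that the new origin is strong maximal and has no strong multiplier. By Corollary 1(a) and Theorem 1 it is improper. Improper points thus persist on an open set of perturbations, and $\hat H$ cannot be replaced by $H$ in (12). The slack problem does have a strong multiplier at this point, namely $(\alpha,-\gamma)$.

**Example 3.** The exceptional perturbations in Theorem 5(a) do occur. On $[-1,1]^2$ let $f(a)=(-a_1^2,a_2)$ and $g(a)=a_1-a_2^2$. Slater's condition holds and $\theta$ is strong maximal. Let $s=(\sigma_1,\sigma_2)$ be arbitrary and $t>0$ small. Take $a=(0,t)$ if $\sigma_1\le0$, and $a=(2t^2,t)$ if $\sigma_1>0$. In both cases $f(a)+sg(a)\in C_0$, so $f(\theta)\notin\hat H$.

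**Example 4.** The assumption $y_0\in f(A)-C$ is needed in Theorem 4(b). On $[0,1]$ let $f(x)=(-x^2,-x^2)$ and $g(x)=1+x$, so that $\max f(E)=\{\theta\}$. For $s=(0,2)$, the point $x=1$ is the only maximizer of the second component of $L$. Hence $(-1,3)\in H$.

The first component of $L$ is never below $-1$, and it equals $-1$ only when $x=1$ and $\sigma_1=0$. If also $\sigma_2<2$, a small decrease of $x$ improves both components. Therefore $(-1,3)$ lies in both $\min H$ and $\operatorname{wmin}H_w$, though not in $f(E)-C$.

**Example 5.** Stability alone does not suffice in Theorem 1 when $Y$ and $Z$ are both infinite dimensional. Let $\Gamma$ be uncountable, $A=X=Y=\ell^1(\Gamma)$, $Z=\ell^2(\Gamma)$, $f(x)=x$, and $g(x)=-x$. The point $\theta$ is stable, with $M(c)\le1/\|c\|_2$.

For $s\in B^+(Z,Y)$, the bounded functional $z\mapsto\sum_\gamma(sz)_\gamma$ on $\ell^2(\Gamma)$ vanishes at some unit vector $e_\gamma$. Then $se_\gamma=\theta$ and $L(e_\gamma,s)=e_\gamma\in C_0$. So no strong multiplier exists.
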